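\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\es}{\varepsilon_s}
\newcommand{\ew}{\varepsilon_n}
\newcommand{\CC}{\mathrm{C}}
\newcommand{\DM}{D_{\mathrm{M}}}
\newcommand{\kT}{k_{\mathrm B}T}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ord}{O}
\DeclareMathOperator{\ord}{o}

\title{Approaching $\kT\log 2$ per Bit without Joint Detection: Low-Signal-Energy Capacity of the Thermal-Noise Optical Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the lossy optical channel with fixed, non-zero thermal noise, three terms of the low-signal-energy capacity are determined when the receiver may use any adaptive quantum measurement that acts on the modes separately. Both coherent-state and arbitrary transmitters are treated. At $\es$ signal photons per mode, the least energy per bit exceeds $\kT\log2$ by the fraction $(\frac12\log L+c+\ord(1))/L$, where $L=\log(1/\es)$ and $c$ is explicit. The bandwidth needed to approach $\kT\log 2$ is therefore superexponential in the inverse of this fraction, whereas it is linear with joint detection. Photon counting attains the first two terms but not the third, and a family of measurements attaining all three is constructed. Mode-by-mode receivers are also shown to stay strictly below the Holevo capacity at every positive energy. With coherent states, a positive wideband slope at $\kT\log 2$ requires joint measurements on at least of the order of $L/\es^2$ modes.
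\end{abstract}

\section{Motivation and Notation}

Classical Gaussian noise at temperature $T$ sets a minimum energy per bit of $\kT\log 2$. This limit is cheap to approach: a relative excess $d$ costs of the order of $1/d$ channel uses per bit, that is, the wideband slope is positive \cite{verdu02}. Martinez \cite{martinez08} asked how much of the low-energy behaviour of the Gaussian channel survives when photons are counted. He found that fixed constellations miss the minimum energy per bit and that the noiseless asymptotics converge extremely slowly. He also computed a minimum energy per bit for a photon-gas model with thermal (geometric) noise \cite{gas}. We ask whether slow convergence is a defect of photon counting or a law obeyed by every receiver that does not measure many modes jointly. In thermal noise we show that it is a law, and find its exact form.

Let $\ket n$, $n\geq0$, be the number states of a mode and $\hat a$ its annihilation operator. For $b>0$, the thermal state $\sigma_b$ is diagonal in this basis, with entries $(1-e^{-b})e^{-bn}$. The noise is $\sigma=\sigma_\theta$. Its mean photon number $\ew>0$ is fixed throughout, and at frequency $\nu$
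\begin{equation}
 \theta=\log(1+1/\ew)=h\nu/\kT .
\end{equation}
Its entropy is $g_0=g(\ew)$, where $g(u)=(1+u)\log(1+u)-u\log u$. Logarithms are natural. The channel $\Phi_\eta$ is a beam splitter of transmissivity $0<\eta<1$ with a thermal environment, such that the vacuum input gives the output $\sigma$. An input state $\psi$ has received signal energy $x(\psi)=\eta\Tr\psi\hat a^\dagger\hat a$, whose average over modes and messages is at most $\es$. The transmitter is called \emph{coherent} if it sends coherent states and \emph{arbitrary} if it may send any states. With unrestricted joint detection, both have the Holevo capacity \cite{ggch}
\begin{equation}\label{eq:holevo}
 \CC_{\rm H}(\es)=g(\ew+\es)-g_0=\theta\es-\frac{\es^2}{2\ew(1+\ew)}+\Ord(\es^3).
\end{equation}
The value of $\theta$ nats per photon \cite{dpw} corresponds to exactly $\kT\log2$ per bit.

We call a system \emph{mode-by-mode} if it is of either of two types.
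\begin{itemize}
\item \emph{Separable.} The codewords are product states, and each element of the decoding measurement is a countable sum of tensor products of positive single-mode operators. This covers local operations with classical communication, including partial measurements that return to a mode many times.
\item \emph{Sequential.} The modes are measured one after another, each with an arbitrary measurement chosen from the earlier outcomes. The outcomes may be fed back to the transmitter, and an arbitrary transmitter may entangle the modes.
\end{itemize}
Outcomes are taken to be countable. Admitting limits of such decoders, as for homodyne detection, does not change the capacity. We also consider the \emph{photon-gas channel} $Y=S+Z$ of \cite{martinez08}, where $S$ is Poisson of mean $x$ and $Z$ is independent and geometric of mean $\ew$.

For zero or Poisson noise, the photon-counting asymptotics of \cite{martinez08} were sharpened in \cite{lsvw,ww,li}. For thermal noise, the closest result is due to Jarzyna \cite{jarzyna}, who showed that on-off keying with photon counting attains the first-order term $\theta\es$; see \cite{bkjj} for numerical results. Limits on more general receivers have been obtained for particular classes, such as Gaussian receivers \cite{tg} and, without noise, displacement receivers \cite{cgz}. Dolinar et al.\ \cite{dolinar} conjectured, in the noiseless setting, that adaptive measurements do little to close the gap to the Holevo capacity. Rosati, Mari and Giovannetti \cite{rmg} reduced a large class of adaptive decoders to single-mode measurements, and pointed out that the necessity of joint decoding was unproved. Their reduction excludes partial measurements, which can increase capacity on other channels \cite{shor}.

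Section~\ref{sec:main} states and discusses the results, and the appendices prove them.

\section{Main Results and Discussion}\label{sec:main}

\subsection{Capacity Asymptotics and Energy per Bit}

For $b>0$ define
\begin{equation}\label{eq:gamma}
 \mu_b(\varphi)=1+2\sum_{j\geq1}\frac{bj/2}{\sinh(bj/2)}\cos j\varphi,\qquad
 \gamma(b)=\int_{-\pi}^{\pi}\mu_b\log\mu_b\,\frac{d\varphi}{2\pi}.
\end{equation}
The function $\mu_b$ is the density, with respect to $d\varphi/2\pi$, of a logistic variable of scale $b/2\pi$ wrapped on the circle. It is smooth, positive and not constant, so $0<\gamma(b)<\infty$. Let
\begin{equation}\label{eq:v}
 v=\begin{cases}1&\text{for the photon-gas channel,}\\
 1+2\ew&\text{for the coherent transmitter,}\\
 1+2\ew-\eta&\text{for the arbitrary transmitter.}\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Fix $\ew>0$ and $0<\eta<1$, and put $L=\log(1/\es)$. For either transmitter, the capacity of mode-by-mode systems satisfies, as $\es\to0$,
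\begin{equation}\label{eq:main}
 \CC(\es)=\theta\es\biggl(1-\frac{\frac12\log L+c+\ord(1)}{L}\biggr),\qquad
 c=\frac12\log\frac{2\pi e v}{\theta}-g_0-\gamma(\theta).
\end{equation}
The expansion is attained by on-off keying and non-adaptive single-mode measurements.

With photon counting, and for the photon-gas channel, the capacity satisfies Eq.~\eqref{eq:main} with the term $\gamma(\theta)$ deleted.
\end{theorem}
\begin{proof}
The upper bounds are proved in Appendices~\ref{app:conv} and~\ref{app:any}, and the lower bounds in Appendix~\ref{app:ach}.
\end{proof}

The measurement used in the proof records the photon number plus a bounded function of the optical phase. Its advantage over counting is $\gamma(\theta)\approx2.04$ nats per pulse at $\ew=1$.

Theorem~\ref{thm:main} corrects one statement of \cite{martinez08}. Theorem~2 there gives $1/\ew$ as the capacity per unit cost of the photon-gas channel, but the value is $\theta<1/\ew$. Indeed, the divergence in Verd\'u's formula \cite{verdu90} equals $\theta x-H(Y)+H(Z)\leq\theta x$. (Appendix~A of \cite{martinez08} inserts a lower bound on $q$ into $q\log q$, which is decreasing for small $q$.) The two values agree to first order as $\ew\to\infty$.

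\subsection{Necessity of Joint Detection}

The same converse gives a gap at all energies.

\begin{theorem}\label{thm:gap}
For all $\es>0$, $\ew>0$ and $0<\eta<1$, the capacity of mode-by-mode systems with an arbitrary transmitter is strictly smaller than $\CC_{\rm H}(\es)$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:conv} and~\ref{app:any}.
\end{proof}

Small joint measurements do not remove the slow convergence. Group the modes in fixed blocks of $k$, and let $\CC_k(\es)$ be the capacity with a coherent transmitter when blocks take the place of modes in the definition of a mode-by-mode system.

\begin{theorem}\label{thm:block}
Fix $\ew>0$. If $k=\ord(L/\log^2L)$, then $\CC_k(\es)$ satisfies Eq.~\eqref{eq:main} with the same $c$ as for $k=1$. Moreover, there is $c_*>0$ such that, for all sufficiently small $\es$ and all $1\leq k\leq\es^{-3}$,
\begin{equation}\label{eq:block}
 \CC_k(\es)\leq\theta\es\biggl(1-c_*\frac{\log(kL)}{L+\sqrt{kL}}\biggr).
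\end{equation}
In particular, $\CC_k(\es)=\theta\es-\Ord(\es^2)$ is possible only if $k=\Omega(L/\es^2)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

\subsection{Measured Divergence from a Thermal State}

Let $\DM(\rho\|\xi)$ be the supremum, over all measurements, of the divergence between the outcome distributions for the states $\rho$ and $\xi$. It is convex in $\rho$ and at most the quantum relative entropy $D(\rho\|\xi)$. Write $S$ for the von Neumann entropy and $P_n=\rho_{nn}$ for the count distribution of $\rho$, and put
\[
 V(P)=\sum_{n\geq0}|P_{n+1}-P_n|,\qquad \Acal(\rho)=\sum_{m\neq n}\bigl|(\rho^{1/2})_{mn}\bigr|^2 .
\]
The converses rest on the following two inequalities.

\begin{theorem}\label{thm:ineq}
For each $b>0$ there is a constant $B_b$ such that every single-mode state $\rho$ of finite energy satisfies, for all $0<\kappa\leq b/2$,
\begin{align}
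 \DM(\rho\|\sigma_b)&\leq-\Tr\rho\log\sigma_b-H(P)+\gamma(b)+B_b\kappa+(1+2/\kappa)V(P),\label{eq:A}\\
 \DM(\rho\|\sigma_b)&\leq-\Tr\rho\log\sigma_b-S(\rho)-\tfrac14\tanh^2(b/2)\,\Acal(\rho).\label{eq:B}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ineq}.
\end{proof}

By Eq.~\eqref{eq:A}, when $V(P)\to0$ no measurement beats photon counting by more than $\gamma(b)+\ord(1)$. Appendix~\ref{app:ach} shows that this constant is sharp. Eq.~\eqref{eq:B} quantifies, for thermal states, the known fact that $\DM<D$ for non-commuting states \cite{bft}.

\subsection{Discussion}

Suppose that the energy per bit is $(1+d)\kT\log2$, so that $1+d=\theta\es/\CC(\es)$. The number of modes per bit is $e^{L+\Ord(1)}$. By Theorem~\ref{thm:main}, the best mode-by-mode system needs
\begin{equation}
 \exp\Bigl(\frac{1+\ord(1)}{2d}\log\frac1d\Bigr)
\end{equation}
modes per bit as $d\to0$, and photon counting needs $\exp\bigl((\gamma(\theta)+\ord(1))/d\bigr)$ times as many. By Eq.~\eqref{eq:holevo}, joint detection needs only of the order of $1/d$. The positive wideband slope at $\kT\log 2$, familiar from the Gaussian channel, is thus available in the quantum model only with joint detection.

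The term $\frac12\log L$ has a simple origin. A weak pulse loses a fixed fraction of its ideal information $\theta x$ in the measurement. A strong pulse loses about $\frac12\log x$, the entropy of its photon number. Pulses should therefore be strong, but one sent with probability $\es/x$ carries only about $L$ nats, which limits $x$ to about $L/\theta$. A correction of the same order occurs in non-coherent fading channels \cite{ztm}. Here it appears even though the receiver has a perfect phase reference.

The expansions are not claimed to be uniform in $\ew$. For $\theta\ll1$, homodyne detection attains $2\tanh(\theta/2)$ nats per photon, or $d\approx\theta^2/12$, so the superexponential growth concerns only smaller $d$. We have not determined whether Eq.~\eqref{eq:block} is tight for large $k$.

\appendices

\section{Bounds on the Measured Divergence}\label{app:ineq}

We use two known tools. The first is the variational bound \cite{bft}
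\begin{equation}\label{eq:var}
 \DM(\rho\|\sigma_b)\leq\sup\Tr\rho\log\omega,
\end{equation}
the supremum being over positive $\omega$, bounded and with bounded inverse, such that $\Tr\sigma_b\omega=1$. It holds in infinite dimension too: apply the Donsker--Varadhan formula to the outcomes of a measurement $\{M_y\}$, and use the operator Jensen inequality $\sum_y M_y\log f_y\leq\log\sum_yf_yM_y$. We fix such an $\omega$.

The second is Hirschman's form of the three-lines theorem, used here in the manner of \cite{sbt}. Let $G$ be bounded and continuous on $0\leq\Re z\leq\frac12$ and holomorphic inside, with $G(0)=1$ and $|G(it)|\leq1$ for real $t$. The scalar case of \cite[Thm.~3.1]{sbt} gives, for $0<s<1$,
\[
 \log|G(s/2)|\leq s\int\beta_s(t)\log\bigl|G\bigl(\tfrac{1+it}2\bigr)\bigr|\,dt,\qquad
 \beta_s(t)=\frac{\sin\pi s}{2s(\cosh\pi t+\cos\pi s)},
\]
where $\beta_s$ is a probability density. Letting $s\downarrow0$ and using Fatou's lemma, we obtain
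\begin{equation}\label{eq:hirsch}
 \liminf_{s\downarrow0}\frac{\Re G(s)-1}{s}\leq\int\beta(t)\log\bigl|G\bigl(\tfrac{1+it}2\bigr)\bigr|^2dt,
 \qquad\beta(t)=\frac{\pi}{4\cosh^2(\pi t/2)}.
\end{equation}
The density $\beta$ has characteristic function $u/\sinh u$. Hence, if $t$ has density $\beta$, then $bt/2$ modulo $2\pi$ has density $\mu_b$.

\subsection{Proof of Eq.~\eqref{eq:A}}

Put $u_n=\max_mP_me^{-\kappa|n-m|}$. Then $u_n\geq P_n$ and $|\log u_{n+1}-\log u_n|\leq\kappa$. Telescoping $P_m-P_n$ gives $u_n-P_n\leq\sum_j|P_{j+1}-P_j|e^{-\kappa|n-j|}$. Therefore
\begin{equation}\label{eq:u}
 \sum_nP_n\log u_n\leq-H(P)+\sum_n(u_n-P_n)\leq-H(P)+(1+2/\kappa)V(P).
\end{equation}

Let $\Lambda$ be diagonal with the increasing entries $\lambda_n=bn+\log u_n$, and let $G(z)=\Tr\rho\,e^{-z\Lambda}\omega^z$. This function meets the conditions for Eq.~\eqref{eq:hirsch}. Since the energy is finite, its right derivative at $0$ is $\Tr\rho\log\omega-\sum_nP_n\lambda_n$. Let $\omega'=e^{-\Lambda/2}\omega e^{-\Lambda/2}$, a positive trace-class operator. At $z=(1+it)/2$, the Cauchy--Schwarz inequality applied to the factors $\rho^{1/2}e^{-z\Lambda}\omega^{1/2}$ and $\omega^{it/2}\rho^{1/2}$ gives
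\[
 |G(z)|^2\leq F(t):=\sum_{m,n}\rho_{nm}\omega'_{mn}e^{-it(\lambda_m-\lambda_n)/2}.
\]
The series converges absolutely. Put $r(t)=\beta(t)/\mu_b(bt/2)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
 \int\beta\log F\,dt=\gamma(b)+\int\beta(t)\log\frac{F(t)}{\mu_b(bt/2)}\,dt\leq\gamma(b)+\log\int rF\,dt.
\end{equation}

Under the density $r$, the angle $bt/2$ is uniform on the circle. Thus $R(u)=\int r(t)e^{-itu/2}dt$ satisfies $R(0)=1$ and $R(bj)=0$ for integers $j\neq0$. Also $r$, and hence $R$, is a Schwartz function. Since $\lambda_m-\lambda_n$ lies within $\kappa|m-n|$ of $b(m-n)$, for $m\neq n$ we have
\[
 |R(\lambda_m-\lambda_n)|\leq\kappa|m-n|\sup_{|u|\geq b|m-n|/2}|R'(u)|=\Ord\bigl(\kappa|m-n|^{-2}\bigr),
\]
with a constant that depends only on $b$. Positivity of $\rho$ and $\omega'$ gives $|\rho_{nm}\omega'_{mn}|\leq\frac12(P_m\omega'_{mm}+P_n\omega'_{nn})$. Consequently
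\[
 \int rF\,dt\leq(1+B_b\kappa)\sum_nP_n\omega'_{nn}\leq(1+B_b\kappa)\sum_ne^{-bn}\omega_{nn}=\frac{1+B_b\kappa}{1-e^{-b}}.
\]
Eqs.~\eqref{eq:hirsch} and~\eqref{eq:jensen} now yield
\[
 \Tr\rho\log\omega\leq-\Tr\rho\log\sigma_b+\sum_nP_n\log u_n+\gamma(b)+B_b\kappa,
\]
and Eqs.~\eqref{eq:var} and~\eqref{eq:u} finish the proof.

\subsection{Proof of Eq.~\eqref{eq:B}}

Now take $G(z)=\Tr\rho^{1-z}\sigma_b^z\omega^z$. H\"older's inequality shows that $G$ is bounded on the strip and that $|G(it)|\leq1$. It also shows that finite-rank spectral truncations of $\rho$ approximate $G$ uniformly, so $G$ is continuous and holomorphic inside. From $e^u\geq1+u$ we get $\Tr\rho^{1-s}\sigma_b^s\geq1-sD(\rho\|\sigma_b)$. Since $(\omega^s-1)/s\to\log\omega$ in norm, the left side of Eq.~\eqref{eq:hirsch} is at least $\Tr\rho\log\omega-D(\rho\|\sigma_b)$.

Let $z=(1+it)/2$ and $U=\rho^{1-z}$, and let $s_n$ be the eigenvalues of $\sigma_b$. The operator $\omega^z$ is normal, with squared modulus $\omega$. Hence $\sum_{m,n}\frac14(3s_n+s_m)|(\omega^z)_{nm}|^2=1$, and by Cauchy--Schwarz
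\[
 |G(z)|^2=\Bigl|\sum_{m,n}U_{mn}s_n^z(\omega^z)_{nm}\Bigr|^2\leq\sum_{m,n}|U_{mn}|^2\frac{4s_n}{3s_n+s_m}.
\]
Changing the sign of $t$ replaces $U$ by $U^\dagger$. The average over the two signs therefore has the weights
\[
 \frac{2s_n}{3s_n+s_m}+\frac{2s_m}{3s_m+s_n}
 =1-\frac{(s_m-s_n)^2}{(3s_n+s_m)(3s_m+s_n)}\leq1-\frac14\Bigl(\frac{s_m-s_n}{s_m+s_n}\Bigr)^2 .
\]
For $m\neq n$ this is at most $1-\frac14\tanh^2(b/2)$. Next, $\sum_{m,n}|U_{mn}|^2=1$ and $|U_{nn}|\leq(\rho^{1/2})_{nn}$, so $\sum_{m\neq n}|U_{mn}|^2\geq\Acal(\rho)$. As $\beta$ is even and $\log u\leq u-1$, the right side of Eq.~\eqref{eq:hirsch} is at most $-\frac14\tanh^2(b/2)\Acal(\rho)$. This proves Eq.~\eqref{eq:B}.

For later use, let $\Pi=(-1)^{\hat a^\dagger\hat a}$. The inequality $\|\rho-\rho'\|_1\leq2\|\rho^{1/2}-\rho'^{1/2}\|_2$ gives
\begin{equation}\label{eq:parity}
 \Acal(\rho)\geq\tfrac14\|\rho^{1/2}-\Pi\rho^{1/2}\Pi\|_2^2\geq\tfrac1{16}\|\rho-\Pi\rho\Pi\|_1^2\geq|\rho_{10}|^2 .
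\end{equation}

\section{Upper Bounds on the Capacity}\label{app:conv}

\subsection{Count Distributions}

A coherent input gives the displaced thermal state $\rho_\alpha$, with $|\alpha|^2=x$. With $u=1-z$, the generating function $\sum_nP_nz^n$ of its counts is the first of
\begin{equation}\label{eq:pgf}
 \frac1{1+\ew u}\exp\Bigl(-\frac{xu}{1+\ew u}\Bigr),\qquad
 \frac1{1+\ew u}\Bigl(1-\frac{\eta u}{1+\ew u}\Bigr)^m .
\end{equation}
The second, whose Poisson mixture is the first, belongs to the count distribution $W_m$ for the input $\ket m$, for which $x=\eta m$. By phase covariance, a general input gives the mixture of the $W_m$ weighted by its photon-number distribution.

In both cases of Eq.~\eqref{eq:pgf}, and for the photon gas, the count has the form $Z+S_x$. Here $Z$ is geometric and $S_x$ is an independent process with stationary independent increments of lattice span one. Its mean is $x$ and its variance is $vx$, with $v$ as in Eq.~\eqref{eq:v} and $W_m$ corresponding to the third line. By the local limit theorem, $\sqrt{vx}\,P_n$ differs from the standard normal density at $(n-x)/\sqrt{vx}$ by $\ord(1)$, uniformly in $n$. Hence, as $x\to\infty$,
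\begin{equation}\label{eq:llt}
 V(P)\to0,\qquad H(P)\geq\tfrac12\log(2\pi evx)-\ord(1).
\end{equation}
The first statement follows from Scheff\'e's lemma. The second follows from Fatou's lemma applied to $-\sum_nP_n\log(\sqrt{vx}P_n)$, whose terms are all non-negative for large $x$.

\subsection{Reduction to One Mode}

The next lemma combines the duality bound with Hayashi's argument for separable tests \cite[Ch.~3]{hayashi}. Its sequential part is in the spirit of \cite{kr}.

\begin{lemma}\label{lem:dual}
Suppose that a state $\xi$ and numbers $\lambda,\lambda_0\geq0$ satisfy $\DM(\Phi_\eta\psi\|\xi)\leq\lambda_0+\lambda x(\psi)$ for all allowed pure inputs of finite energy. Then the mode-by-mode capacity is at most $\lambda_0+\lambda\es$.
\end{lemma}
\begin{proof}
By convexity the hypothesis extends to mixtures. For a code of length $N$, let $P$ be the outcome distribution for a given message, and $Q$ the one for the received state $\xi^{\otimes N}$. The mutual information is at most the average of $D(P\|Q)$ over messages.

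In the separable case, refine the measurement to elements $\bigotimes_iM_{y,i}$, and let $\bigotimes_i\rho_i$ be the received state. Then
\[
 D(P\|Q)=\sum_i\sum_yP(y)\log\frac{\Tr\rho_iM_{y,i}}{\Tr\xi M_{y,i}} .
\]
For each $i$, the operators $M_{y,i}\prod_{j\neq i}\Tr\rho_jM_{y,j}$ form a measurement on mode $i$. The $i$-th term is the divergence between $\rho_i$ and $\xi$ under this measurement, so it is at most $\DM(\rho_i\|\xi)$.

In the sequential case, given the message and the earlier outcomes, mode $i$ is in a state $\Phi_\eta\psi$. The chain rule bounds $D(P\|Q)$ by the expected sum of the corresponding $\DM(\Phi_\eta\psi\|\xi)$. In both cases the mutual information is at most $N(\lambda_0+\lambda\es)$, and Fano's inequality applies.
\end{proof}

As in \cite{lsvw}, we use a reference with a small heavy tail. Fix $b>0$, regard $L$ for now as a free large parameter, and put
\[
 q=e^{-L}/L^2,\qquad\xi=(1-q)\sigma_b+q\sigma_{1/L},\qquad D_b=D(\sigma\|\sigma_b).
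\]

\begin{lemma}\label{lem:single}
For either transmitter, all pure inputs of finite energy satisfy
\begin{equation}\label{eq:single}
 \DM(\Phi_\eta\psi\|\xi)\leq D_b+2q+(b-\delta)x(\psi),
\end{equation}
where $\delta$ does not depend on $\psi$ and, as $L\to\infty$,
\[
 \delta=\frac bL\Bigl(\frac12\log\frac{2\pi evL}{b}-g_0-\gamma(b)-\ord(1)\Bigr).
\]
\end{lemma}

Taking $b=\theta$ and $L=\log(1/\es)$ in these two lemmas gives the upper bound in Eq.~\eqref{eq:main}, because $D_\theta=0$ and $q=\ord(\es/L)$. For Theorem~\ref{thm:gap}, fix $\es$ and take $b=\log(1+1/(\ew+\es))$. Then $D_b+b\es=\CC_{\rm H}(\es)$, so the capacity is at most $\CC_{\rm H}(\es)+2q-\delta\es$. This is less than $\CC_{\rm H}(\es)$ when $L$ is large.

\subsection{Proof of Lemma~\ref{lem:single} for Coherent States}

For $\rho=\Phi_\eta\psi$ and $x=x(\psi)$ we have $-\Tr\rho\log\sigma_b=g_0+D_b+bx$. Define the deficits
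\[
 \Delta_\eta(\psi)=D_b+bx-\DM(\rho\|\sigma_b),\qquad
 \Gamma_\eta(\psi)=D_b+2q+bx-\DM(\rho\|\xi).
\]
We must show that $\Gamma_\eta(\psi)\geq\delta x$. From $\xi\geq(1-q)\sigma_b$ we get $\DM(\rho\|\xi)\leq\DM(\rho\|\sigma_b)+2q$. From $\xi\geq q\sigma_{1/L}$ we get, for large $L$,
\[
 \DM(\rho\|\xi)\leq-\log q-\Tr\rho\log\sigma_{1/L}\leq L+4\log L+x/L .
\]
Thus every input, coherent or not, satisfies
\begin{equation}\label{eq:two}
 \Gamma_\eta(\psi)\geq\max\{\Delta_\eta(\psi),\,T_L(x)\},\qquad T_L(x)=(b-1/L)x-L-4\log L .
\end{equation}
Put $X=(L+L^{3/4})/b$. Then $T_L(X)=L^{3/4}-\Ord(\log L)$, and since $T_L(x)/x$ increases,
\begin{equation}\label{eq:tail}
 T_L(x)\geq\tfrac b2L^{-1/4}x\qquad\text{for }x\geq X .
\end{equation}
This exceeds $\delta x$. For $x\leq X$ we use the following observation.

\begin{lemma}\label{lem:elem}
Let $f$ be defined on a set of positive reals. Suppose that $f(x)\geq c_0\min(x,1)$ for some $c_0>0$, and that $f(x)\geq\frac12\log x+a-\ord(1)$ as $x\to\infty$. Then $\inf_{x\leq X}f(x)/x\geq(\frac12\log X+a-\ord(1))/X$ as $X\to\infty$.
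\end{lemma}
\begin{proof}
For $x\leq\sqrt X$ the ratio is at least $c_0/\sqrt X$. For $x\geq\sqrt X$ and any fixed $a'<a$, it is at least $(\frac12\log x+a')/x$ once $X$ is large, and this function is decreasing there.
\end{proof}

A homodyne measurement turns $\rho_\alpha$ and $\Pi\rho_\alpha\Pi=\rho_{-\alpha}$ into Gaussian variables of means $\pm\sqrt{2x}$ and variance $\ew+\frac12$. Their trace distance is thus at least a constant times $\min(\sqrt x,1)$. Since $S(\rho_\alpha)=g_0$, Eqs.~\eqref{eq:B} and~\eqref{eq:parity} give $\Delta_\eta\geq c_0\min(x,1)$. Eqs.~\eqref{eq:A} and~\eqref{eq:llt}, with $\kappa$ arbitrarily small, give $\Delta_\eta\geq\frac12\log(2\pi evx)-g_0-\gamma(b)-\ord(1)$. Lemma~\ref{lem:elem} and $X=(L/b)(1+L^{-1/4})$ now prove Eq.~\eqref{eq:single} for coherent states.

\subsection{Photon Counting and the Photon Gas}

Here the channel is classical, with output $Z+S_x$, because under counting an arbitrary input acts as a random sequence of number states. For $b=\theta$, Eq.~\eqref{eq:two} holds with classical divergences and with the deficit
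\[
 \Delta(x)=H(Z+S_x)-H(Z)=I(S_x;Z+S_x).
\]
This function is positive for $x>0$ and non-decreasing. It is also subadditive, since $I(S';Z+S+S')\leq I(S';Z+S')$ for independent summands. Hence $\Delta(x)\geq c_0\min(x,1)$. Eqs.~\eqref{eq:llt} and~\eqref{eq:tail}, Lemma~\ref{lem:elem} and the classical duality bound give the upper bound in Eq.~\eqref{eq:main} without $\gamma(\theta)$.

\section{The Upper Bound for Arbitrary Input States}\label{app:any}

We now prove Lemma~\ref{lem:single} for the arbitrary transmitter. The difficulty is that an input may superpose very different photon numbers, for example the vacuum and a strong pulse of tiny amplitude. We separate the scales by conditioning on the number of photons lost in a small part of the channel.

\subsection{Conditioning on Lost Photons}

Fix $\tau\in(\eta,1)$ and put $\eta'=\eta/\tau$. The channel $\Phi_\eta$ is a pure loss of transmissivity $\tau$ followed by $\Phi_{\eta'}$. The loss has Kraus operators
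\[
 K_j\ket m=\Pr(J_m=j)^{1/2}\ket{m-j},\qquad j\geq0,
\]
where $J_m$ is binomial with parameters $m$ and $1-\tau$. Extend the deficits to unnormalized vectors by $\Delta(\psi)=\|\psi\|^2\Delta(\psi/\|\psi\|)$, and likewise for $\Gamma$. Convexity of $\DM$ gives
\begin{equation}\label{eq:split}
 \Delta_\eta(\psi)\geq\sum_j\Delta_{\eta'}(K_j\psi),\qquad\Gamma_\eta(\psi)\geq\sum_j\Gamma_{\eta'}(K_j\psi).
\end{equation}

We have two lower bounds on $\Delta_{\eta'}(\phi)$ for a vector $\phi=\sum_m\phi_m\ket m$. For the first, fix $\kappa\in(0,b/2]$ and let $W_m$ refer to $\Phi_{\eta'}$. By Eq.~\eqref{eq:A}, concavity of $H$ and convexity of $V$,
\begin{equation}\label{eq:ell}
 \Delta_{\eta'}(\phi)\geq\sum_m|\phi_m|^2\ell(m),\qquad
 \ell(m)=H(W_m)-g_0-\gamma(b)-B_b\kappa-(1+2/\kappa)V(W_m).
\end{equation}
We have $\ell(m)=\Ord(\log(m+2))$ and, by Eq.~\eqref{eq:llt},
\begin{equation}\label{eq:ellas}
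 \ell(m)\geq\tfrac12\log(\eta'm)+a-\ord(1),\qquad a=\tfrac12\log\bigl(2\pi e(1+2\ew-\eta')\bigr)-g_0-\gamma(b)-B_b\kappa .
\end{equation}
Choose $B,M\geq1$ with $\ell(m)\geq1-B\one\{m<M\}$ for all $m$. Put $\zeta(j)=\sup_{m\geq j}\Pr(m-J_m<M)$, which tends to $0$ as $j\to\infty$.

For the second bound, let $\rho$ be the output for $\phi/\|\phi\|$. By Eq.~\eqref{eq:B},
\begin{equation}\label{eq:lsc}
 \Delta_{\eta'}(\phi)\geq\|\phi\|^2\bigl(S(\rho)-g_0+\tfrac14\tanh^2(b/2)\Acal(\rho)\bigr)\geq0 .
\end{equation}
The last step is the minimum output entropy theorem \cite{ggch,ghg}: every output of this channel has $S(\rho)\geq g_0$.

The middle expression in Eq.~\eqref{eq:lsc} is lower semicontinuous at every $\phi\neq0$, because $S$ is lower semicontinuous and $\Acal$ is continuous in trace norm. It vanishes only on multiples of $\ket0$. Indeed, for a unit vector $\Acal(\rho)=0$ makes $\rho$ diagonal, so that $S(\rho)\geq\sum_m|\phi_m|^2H(W_m)$, and $H(W_m)>g_0$ for $m\geq1$. Therefore
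\begin{equation}\label{eq:rigid}
 \phi^{(i)}\to\phi\ \text{ and }\ \Delta_{\eta'}(\phi^{(i)})\to0\quad\Longrightarrow\quad\phi\text{ is a multiple of }\ket0 .
\end{equation}

\subsection{A Uniform Deficit away from the Vacuum}

\begin{lemma}\label{lem:vac}
For each $\eta\in(0,1)$ and $b>0$ there is $c_0\in(0,1]$ such that $\Delta_\eta(\psi)\geq c_0\sum_{m\geq1}|\psi_m|^2$ for all vectors of finite energy.
\end{lemma}
\begin{proof}
Otherwise there is a sequence of vectors $\psi=\psi_0\ket0+\chi$, with $\chi\perp\ket0$ and $\|\chi\|=1$, along which $\Delta_\eta(\psi)\to0$. Let $j_0\geq1$. In Eq.~\eqref{eq:split}, drop the non-negative terms with $j<j_0$ and apply Eq.~\eqref{eq:ell} to the others. This gives
\[
 \Delta_\eta(\psi)\geq\sum_m|\chi_m|^2\Pr(J_m\geq j_0)-B\zeta(j_0).
\]
Take $m_0$ such that $\Pr(J_m\geq j_0)\geq\frac12$ for $m\geq m_0$. Then $\limsup\sum_{m\geq m_0}|\chi_m|^2\leq2B\zeta(j_0)$. As $j_0$ is arbitrary, a subsequence of the $\chi$ converges in norm to a unit vector $\chi^*\perp\ket0$.

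Each term $\Delta_{\eta'}(K_j\psi)$ tends to zero. Since $K_1\psi=K_1\chi\to K_1\chi^*$, Eq.~\eqref{eq:rigid} shows that $\chi^*$ is a multiple of $\ket1$. Now consider $\phi=K_0\psi=\psi_0\ket0+K_0\chi$, where $K_0\chi\to\sqrt\tau\chi^*$. If $\psi_0$ had a bounded subsequence, Eq.~\eqref{eq:rigid} would be violated. So $|\psi_0|\to\infty$.

From $(\rho_\alpha)_{10}=\alpha e^{-|\alpha|^2/(1+\ew)}/(1+\ew)^2$, the $(1,0)$ entry of $\Phi_{\eta'}(\ket1\langle0|)$ is $\sqrt{\eta'}/(1+\ew)^2$. By phase covariance, the $(1,0)$ entry of $\Phi_{\eta'}(\ket\phi\langle\phi|)$ is then $\bar\psi_0\phi_1\sqrt{\eta'}/(1+\ew)^2+\Ord(1)$. Eqs.~\eqref{eq:parity} and~\eqref{eq:lsc} give
\[
 \liminf\Delta_{\eta'}(\phi)\geq\tfrac14\tanh^2(b/2)\,\tau\eta'/(1+\ew)^4>0,
\]
a contradiction.
\end{proof}

\subsection{Completion of the Proof}

Let $c_0$ be the constant of Lemma~\ref{lem:vac} for $\eta'$, and fix $j_0\geq1$ with $B\zeta(j_0)\leq c_0/2$. Define
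\begin{equation}\label{eq:F}
 F(m)=\EE\bigl[c_0\one\{J_m<j_0,\ J_m<m\}+\ell(m-J_m)\one\{J_m\geq j_0\}\bigr].
\end{equation}
For $1\leq m<j_0$ we have $F(m)\geq c_0\tau$. For $m\geq j_0$ the integrand is at least $c_0-B\one\{m-J_m<M\}$, so $F(m)\geq c_0/2$. Call $J_m$ \emph{typical} if $|J_m-(1-\tau)m|\leq m^{2/3}$. By Hoeffding's inequality this fails with probability at most $2\exp(-2m^{1/3})$. Eq.~\eqref{eq:ellas} then gives $F(m)\geq\frac12\log(\eta m)+a-\ord(1)$ as $m\to\infty$.

Put $j_1=(1-\tau)X/\eta$, which exceeds $j_0$ for large $L$. Define $F_L(m)$ by Eq.~\eqref{eq:F}, with $\ell(m-J_m)$ replaced by $T_L(\eta'(m-J_m))$ on the event $J_m\geq j_1$. We bound $\Gamma_{\eta'}(K_j\psi)$ by Eq.~\eqref{eq:two}, using Lemma~\ref{lem:vac} for $j<j_0$, Eq.~\eqref{eq:ell} for $j_0\leq j<j_1$, and the affine function $T_L$ for $j\geq j_1$. Eq.~\eqref{eq:split} becomes
\[
 \Gamma_\eta(\psi)\geq\sum_m|\psi_m|^2F_L(m).
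\]
As $F_L(0)=0$, it remains to bound $F_L(m)/(\eta m)$ from below for $m\geq1$. Let $X'=X+L^{3/4}$.

Suppose first that $\eta m\leq X'$. If $m<j_1$, then $F_L(m)=F(m)$. Otherwise $m$ is of order $L$. If $J_m$ is typical and at least $j_1$, then $\eta m\geq X-\Ord(L^{2/3})$, and so
\[
 T_L(\eta'(m-J_m))\geq L^{3/4}-\Ord(L^{2/3})\geq\ell(m-J_m).
\]
If $J_m$ is atypical, the replacement changes the integrand by $\Ord(L)$, which contributes $\ord(1)$ to the expectation. Hence $F_L(m)\geq F(m)-\ord(1)$ uniformly in this range. Lemma~\ref{lem:elem}, applied with $x=\eta m$ to $F$ minus an arbitrarily small constant, gives
\[
 \frac{F_L(m)}{\eta m}\geq\frac{\frac12\log X'+a-\ord(1)}{X'}=\frac bL\Bigl(\frac12\log\frac Lb+a-\ord(1)\Bigr).
\]

Suppose next that $\eta m>X'$. For large $L$, a typical $J_m$ satisfies $J_m\geq j_1$ and $\eta'(m-J_m)\geq\eta m-m^{2/3}\geq\max(X,\eta m/2)$. The integrand is always at least $-2L$. Eq.~\eqref{eq:tail} thus gives $F_L(m)/(\eta m)\geq\frac b8L^{-1/4}$, which is larger than the previous bound.

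The state $\xi$ does not depend on $\tau$ or $\kappa$. Letting $\tau\uparrow1$ and $\kappa\downarrow0$ after $L\to\infty$, the constant $a$ tends to $\frac12\log(2\pi ev)-g_0-\gamma(b)$ with $v=1+2\ew-\eta$. This proves Lemma~\ref{lem:single}.

\section{Lower Bounds on the Capacity}\label{app:ach}

\subsection{Signals}

Send a pulse of energy $x=(L-L^{3/4})/\theta+\Ord(1)$ with probability $p=\es/x\leq e^{-L}$, and the vacuum otherwise. The coherent transmitter uses $\alpha=\sqrt x$. The arbitrary transmitter uses the state $l^{-1/2}\sum_{i=0}^{l-1}\ket{m+i}$, with $l=\lceil m^{1/4}\rceil$ and $m$ chosen to give the energy $x$. By Eq.~\eqref{eq:pgf}, the count $n$ of the received pulse satisfies
\begin{equation}\label{eq:mom}
 \EE n=x+\ew,\qquad\operatorname{Var}n=(v+\ord(1))x,\qquad\EE e^{\theta(n-x)/\sqrt L}=\Ord(1).
\end{equation}
The same holds for the photon gas.

Identify $\ket n$ with the function $e^{in\varphi}$ in $L^2(d\varphi/2\pi)$. For both transmitters the received pulse $\rho$ has $\Tr\rho\hat a=\sqrt x(1+\ord(1))$. Moreover,
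\[
 \Bigl|\Tr\rho\hat a-\sqrt x\sum_n\rho_{n+1,n}\Bigr|\leq\sum_n\bigl|\sqrt{n+1}-\sqrt x\bigr|\sqrt{P_nP_{n+1}}=\Ord(1)
\]
by Cauchy--Schwarz and Eq.~\eqref{eq:mom}. The mean of $\cos\varphi$, which is $\Re\sum_n\rho_{n+1,n}$, therefore tends to $1$. So the distribution of $\varphi$ in the state $\rho$ concentrates at $0$.

\subsection{Receiver}

Fix a real trigonometric polynomial $w(\varphi)=\sum_{j\geq1}w_j\cos j\varphi$, and put
\[
 f(\varphi)=\sum_{j\geq1}\frac{w_j\sin j\varphi}{2\sinh(j\theta/2)},\qquad e^{if(\varphi)}=\sum_{j\in\mathbb Z}h_je^{ij\varphi}.
\]
The receiver applies the isometry of multiplication by $e^{if}$ and measures the Fourier index $Y\in\mathbb Z$. Equivalently, it measures $-i\,d/d\varphi+f'(\varphi)$. The choice $w=0$ is photon counting, and the calculation below then covers the photon gas as well.

The function $e^{if}$ is entire, so the $h_j$ decay faster than any exponential. Since $|e^{if(\varphi-i\theta/2)}|^2=e^{w(\varphi)}$, Parseval's identity gives $\sum_j|h_j|^2e^{\theta j}=A_w:=\int e^w\,d\varphi/2\pi$. The output distribution in the absence of a pulse thus satisfies
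\[
 Q_0(y)=\sum_{n\geq0}(1-e^{-\theta})e^{-\theta n}|h_{y-n}|^2\leq\bar Q(y):=(1-e^{-\theta})A_we^{-\theta y}.
\]

Let $Q_1$ be the output distribution for the pulse, and take expectations under $Q_1$. Concentration of $\varphi$ gives $\EE Y=x+\ew+f'(0)+\ord(1)$. By Eq.~\eqref{eq:gamma}, $\theta f'(0)=\int\mu_\theta w\,d\varphi/2\pi$. Hence
\[
 -\EE\log\bar Q(Y)=\theta x+g_0+\gamma_w+\ord(1),\qquad\gamma_w=\int\mu_\theta w\,\frac{d\varphi}{2\pi}-\log A_w .
\]
The standard deviation of $Y$ exceeds that of $n$ by at most $\|f'\|_\infty$. So
\[
 H(Q_1)\leq\tfrac12\log\bigl(2\pi e(\operatorname{Var}Y+\tfrac1{12})\bigr)\leq\tfrac12\log(2\pi evx)+\ord(1).
\]
Young's convolution inequality gives $\EE e^{uY}\leq(\sum_j|h_j|e^{uj/2})^2\,\EE e^{un}$. With $s=L^{-1/2}$, the inequality $\log(1+u)\leq u^s/s$ and Eq.~\eqref{eq:mom} then yield
\[
 \EE\log\bigl(1+p/\bar Q(Y)\bigr)=\Ord\bigl(s^{-1}e^{s(\theta x-L)}\bigr)=\Ord\bigl(\sqrt L\,e^{-L^{1/4}}\bigr)=\ord(1).
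\]

\subsection{Mutual Information}

The overall output distribution is at most $\bar Q+p$. The mutual information $I$ of this memoryless binary-input channel therefore obeys
\begin{align*}
 I&\geq pD\bigl(Q_1\|(1-p)Q_0+pQ_1\bigr)\geq p\bigl(-H(Q_1)-\EE\log(\bar Q(Y)+p)\bigr)\\
 &\geq\es\biggl(\theta-\frac{\frac12\log(2\pi evx)-g_0-\gamma_w+\ord(1)}{x}\biggr).
\end{align*}
Since $x=(L/\theta)(1+\Ord(L^{-1/4}))$, this is the lower bound in Eq.~\eqref{eq:main} with $\gamma_w$ in place of $\gamma(\theta)$. For $w=0$ we have $\gamma_w=0$, as required for photon counting. The function $\log\mu_\theta$ is smooth and even, so its Fourier series converges uniformly. Taking for $w$ its partial sums without the constant term, we get $\gamma_w\to\gamma(\theta)$. This completes the proof of Theorem~\ref{thm:main}.

\section{Joint Measurements on Blocks}\label{app:block}

Let a block of coherent states have total received energy $x$. A passive linear unitary, which leaves $\sigma^{\otimes k}$ invariant, maps its output $\rho$ to $\rho_{\sqrt x}\otimes\sigma^{\otimes(k-1)}$. A tensor factor common to both states can be absorbed in the measurement. Hence
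\[
 \DM(\rho\|\sigma^{\otimes k})=\DM(\rho_{\sqrt x}\|\sigma)=\theta x-\Delta(x),
\]
where $\Delta(x)$ is the coherent-state deficit of Appendix~\ref{app:conv} for the reference $\sigma$.

Take $\xi=(1-q)\sigma^{\otimes k}+q\sigma_b^{\otimes k}$, with $q=\es/L^2$ and $0<b<\theta$. Since $D(\rho\|\sigma_b^{\otimes k})=kD_b+bx$, the argument for Eq.~\eqref{eq:two} gives
\begin{equation}\label{eq:blocktwo}
 2q+\theta x-\DM(\rho\|\xi)\geq\max\{\Delta(x),\ (\theta-b)x-L-2\log L-kD_b\}.
\end{equation}
If the right side is at least $\delta x$ for all $x$, the proof of Lemma~\ref{lem:dual}, applied to blocks, gives $\CC_k(\es)\leq(\theta-\delta)\es+2q/k$.

For $k=\ord(L/\log^2L)$, choose $b=1/L$, so that $D_b\leq2\log L$ for large $L$. Put $X=(L+L^{3/4}+2k\log L)/\theta$. For $x\geq X$ the second entry in Eq.~\eqref{eq:blocktwo} is at least $\frac\theta2L^{-1/4}x$. For $x\leq X$ we apply Lemma~\ref{lem:elem} to $\Delta$. Since $X=(L/\theta)(1+\ord(1/\log L))$, we obtain the same upper bound as for $k=1$. The lower bound follows from $\CC_k\geq\CC_1$.

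For general $k\leq\es^{-3}$, choose $\theta-b=\frac\theta2\min(1,\sqrt{L/k})$. On $[\theta/2,\theta]$ we have $D_b=\Ord((\theta-b)^2)$. The second entry is thus at least $(\theta-b)x-B_1L$, with $B_1\geq1$ depending only on $\ew$. Put $X=2B_1L/(\theta-b)$, which is of order $L+\sqrt{kL}$. For $x\geq X$ that entry is at least $B_1Lx/X$. For $x\leq X$ and large $L$, Lemma~\ref{lem:elem} gives $\Delta(x)\geq x\log X/(4X)$. Now $\log X$ is of order $\log(kL)\leq4L$, so we may take $\delta$ of order $\log(kL)/(L+\sqrt{kL})$. The term $2q/k=2\es/(kL^2)$ is $\ord(\delta\es)$ uniformly in $k$, and Eq.~\eqref{eq:block} follows.

Finally, suppose that $\CC_k(\es)=\theta\es-\Ord(\es^2)$. We may assume $k\leq\es^{-3}$. Eq.~\eqref{eq:block} first gives $\sqrt{kL}=\Omega(1/\es)$, so that $\log(kL)\geq L$ for small $\es$. Inserting this in Eq.~\eqref{eq:block} gives $\sqrt{kL}=\Omega(L/\es)$, that is, $k=\Omega(L/\es^2)$.

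\end{document}
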